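\documentclass[aps,onecolumn,notitlepage,amsmath,amssymb]{revtex4-2}
\usepackage{amsthm}
\newtheorem{theorem}{Theorem}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\re}{Re}
\newcommand{\E}{\mathbb{E}}
\newcommand{\wt}[1]{\tilde{#1}}
\newcommand{\pd}{\psi_{\rm d}}

\begin{document}

\title{Eigenvector overlaps for intersecting time periods from two linear equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short proof of the formula of Riabov, Tikhonov and Bouchaud for the
eigenvector overlaps of two sample covariance matrices that share part of their
data. Averaging one Sherman--Morrison identity over each time period gives two
linear equations in two scalar unknowns, and the formula is their solution.
The proof extends to entries with only a finite variance. For Gaussian data, a
supplementary argument reaches all bulk spectral scales above $1/N$ without any
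multi-resolvent local law as input.
\end{abstract}

\maketitle

\section{Introduction}

Covariance matrices estimated on two time periods have different eigenvectors
even when the population covariance $C$ stays fixed. If the number $N$ of
variables is comparable to the lengths of the periods, as it often is in
finance, this difference survives the large $N$ limit. A test for a change in
$C$ therefore needs the eigenvector overlaps produced by noise alone. These are
encoded in the normalized trace $\psi$ of the product of the two resolvents.

Bun, Bouchaud and Potters \cite{BBP} computed $\psi$ for disjoint periods, and
Riabov, Tikhonov and Bouchaud \cite{RTB} for intersecting ones. The latter
authors linearize the pair of matrices, solve a matrix Dyson equation, invoke a
two-resolvent local law (see \cite{LP} for such laws for a single sample) and
invert a stability operator. They leave a direct derivation as an open question.

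Closely related traces occur in ridge regression, at negative spectral
parameters. Patil, Du and Kuchibhotla \cite{PDK} treat subsamples of equal size
by conditioning on the shared data and then applying a two-resolvent
deterministic equivalent to the shared block. Pintelas \cite[Prop.~B.10]{Pin}
gives a quantitative leave-one-out derivation for two ridge resolvents with a
common deterministic equivalent; this is the argument closest to ours. All these
approaches determine the product of resolvents as a matrix and then take its
trace.

The point of this note is that the trace can be found without the matrix. Each
period gives a linear relation between $\psi$ and one auxiliary scalar, and the
scalar is the same for both periods. No test matrix, matrix-valued equivalent or
stability operator is needed. The tools are those of the classical one-resolvent
computations \cite{Sil,LedP,Yas}, and the only random matrix input is the
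Mar\v{c}enko--Pastur theorem. Sections~\ref{sec:two} and~\ref{sec:solve} contain
the whole proof, for all period lengths, intersections and non-real spectral
parameters (Theorem~\ref{thm:main}). The Supplementary Material (SM) lets the
spectral parameters approach the real axis (Theorem~\ref{thm:local}).

\section{Model}

Let $X,\wt X,B$ be independent matrices of sizes $N\times T$, $N\times\wt T$,
$N\times T_B$, with independent real $\mathcal N(0,1/N)$ entries. Any of these
blocks may be empty. For a deterministic matrix $C\ge0$, let $y_k$ be the
columns of $C^{1/2}(X,B,\wt X)$. The first period $J$ indexes the $n=T+T_B$
columns coming from $X,B$, and the second period $\wt J$ the $\wt n=\wt T+T_B$
columns coming from $B,\wt X$. The two sample covariance matrices are
\begin{equation}
 W=q\sum_{k\in J}y_ky_k^\top,\qquad
 \wt W=\wt q\sum_{k\in\wt J}y_ky_k^\top,\qquad
 q=\frac Nn,\quad \wt q=\frac N{\wt n}.
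\end{equation}
We let $N\to\infty$ with $\|C\|$, $q^{\pm1}$ and $\wt q^{\pm1}$ bounded. The
intersection is measured by
\begin{equation}
 t=\frac{T_B}{\sqrt{n\wt n}}\in[0,1],\qquad
 s=t\sqrt{q\wt q}=\frac{T_B}{n}\,\wt q=\frac{T_B}{\wt n}\,q .
\end{equation}

Write $\tau=N^{-1}\Tr$. For $z\in\mathbb C\setminus\mathbb R$, put
$G=(W-z)^{-1}$ and $\eta=|\im z|$. A tilde denotes the corresponding object for
the second period, evaluated at $\wt z$. We want to compute
\begin{equation}
 \psi(z,\wt z)=\tau[G\wt G].
\end{equation}
The notation $U\simeq V$ means that $\E|U-V|\to0$, uniformly in time indices and
for $z,\wt z$ in compact subsets of $\mathbb C\setminus\mathbb R$. This relation
is preserved by averaging over time indices and by multiplication by uniformly
bounded random variables. We write $\lesssim$ for inequality up to a constant
independent of $N$.

We use the Mar\v{c}enko--Pastur theorem \cite{MP,Sil} in the following form. The
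equation
\begin{equation}\label{eq:m}
 z=\frac1m+q\,\tau[CR],\qquad R:=(1-mC)^{-1},
\end{equation}
has a unique solution with $\im m\,\im z<0$. It has the form
$m(z)=\int(z-\lambda)^{-1}\nu(d\lambda)$, where $\nu$ is a probability measure
on $[0,\infty)$ with support bounded uniformly in $N$. Moreover,
\begin{equation}\label{eq:MP}
 \tau[WG]=1+z\,\tau[G]\simeq-h,\qquad
 h:=\frac{zm-1}{q}=m\,\tau[CR]=\tau[R]-1 .
\end{equation}
(The usual statement assumes that $q$ and the spectral distribution of $C$
converge. The form above follows by passing to subsequences, since both sides
are bounded and equicontinuous on compact sets.)

\section{Rank-One Updates and Two Linear Equations}\label{sec:two}

Let $G_k,\wt G_k$ be the resolvents with $y_k$ replaced by zero. They are
independent of $y_k$. The Sherman--Morrison formula gives $Gy_k=b_kG_ky_k$,
where $b_k=1$ for $k\notin J$ and
\begin{equation}\label{eq:bk}
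 b_k=\frac1{1+q\,y_k^\top G_ky_k}=1-q\,y_k^\top Gy_k\qquad(k\in J).
\end{equation}
Since $\im(zG_k)$ has the sign of $\im z$, we have $|\im(z/b_k)|\ge\eta$, so
$|b_k|\le|z|/\eta$.

If $A$ is independent of $y_k$ and has uniformly bounded norm, then
\begin{equation}\label{eq:quad}
 y_k^\top Ay_k\simeq\tau[CA],
\end{equation}
because, given $A$, the difference is centered and has variance at most
$2\|C\|^2\|A\|^2/N$. The matrices $G-G_k$ and $G\wt G-G_k\wt G_k$ have bounded
norm and rank at most two, so they contribute $O(1/N)$ to $\tau[C\,\cdot\,]$.
Hence
\begin{equation}\label{eq:loo}
 y_k^\top G_ky_k\simeq\tau[CG],\qquad
 y_k^\top G_k\wt G_ky_k\simeq\chi:=\tau[CG\wt G].
\end{equation}
The first relation gives $b_k-b_l=b_kb_l(b_l^{-1}-b_k^{-1})\simeq0$ for
$k,l\in J$. Averaging over $l$, and using \eqref{eq:bk} and \eqref{eq:MP}, we
find
\begin{equation}\label{eq:b}
 b_k\simeq1-q\,\tau[WG]\simeq1+qh=zm\qquad(k\in J).
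\end{equation}
The second relation gives, for every $k$,
\begin{equation}\label{eq:key}
 y_k^\top G\wt Gy_k=b_k\wt b_k\;y_k^\top G_k\wt G_ky_k\simeq b_k\wt b_k\,\chi .
\end{equation}

Now average \eqref{eq:key} over $k\in J$. The left side becomes
$\tau[WG\wt G]=\tau[\wt G]+z\psi$. On the right, $\wt b_k\simeq1+\wt q\wt h$ for
the fraction $T_B/n$ of indices that are shared, and $\wt b_k=1$ for the rest.
The right side therefore becomes $zm(1+s\wt h)\chi$. Multiply by $\wt z$ and use
$\wt z\,\tau[\wt G]\simeq-1-\wt h$. Together with the same computation for
$\wt J$, this yields
\begin{equation}\label{eq:system}
 \begin{aligned}
 z\wt z\,\psi-1-\wt h&\simeq\kappa\,z\wt z\,\chi,
   &\qquad \kappa&:=m(1+s\wt h),\\
 z\wt z\,\psi-1-h&\simeq\wt\kappa\,z\wt z\,\chi,
   &\qquad \wt\kappa&:=\wt m(1+sh).
 \end{aligned}
\end{equation}

\section{Solving for the Deterministic Overlap}\label{sec:solve}

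Eliminating $\chi$ from \eqref{eq:system} gives
\begin{equation}\label{eq:short}
 (\kappa-\wt\kappa)(\psi-\pd)\simeq0,\qquad
 \pd:=\frac1{z\wt z}\left[1+\frac{\kappa h-\wt\kappa\wt h}{\kappa-\wt\kappa}\right].
\end{equation}
It remains to remove the factor $\kappa-\wt\kappa$, which can vanish. Since
$R-\wt R=(m-\wt m)CR\wt R$, it factors as
\begin{equation}
 \kappa-\wt\kappa=(m-\wt m)D,\qquad
 D:=1-s\,\frac{\wt mh-m\wt h}{m-\wt m}=1-s\,m\wt m\,\tau[C^2R\wt R].
\end{equation}
The identity
$(mh-\wt m\wt h)(\wt mh-m\wt h)+(m-\wt m)^2h\wt h=m\wt m(h-\wt h)^2$ then turns
the definition of $\pd$ into
\begin{equation}\label{eq:trace}
 z\wt z\,\pd
 =1+\frac{mh-\wt m\wt h}{m-\wt m}
   +\frac{s\,m\wt m}{D}\left(\frac{h-\wt h}{m-\wt m}\right)^{2}
 =\tau[R\wt R]+\frac{s\,m\wt m}{D}\,\tau[CR\wt R]^2 .
\end{equation}

The factor $D$ stays away from zero. Indeed, the imaginary part of \eqref{eq:m}
and the Cauchy--Schwarz inequality give
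\begin{equation}\label{eq:D}
 \gamma:=q\,\tau\bigl[|mCR|^2\bigr]=1-\frac{\eta|m|^2}{|\im m|}\le1-\eta|m|,
 \qquad |D|\ge1-t\sqrt{\gamma\wt\gamma},
\end{equation}
and $|m|\ge|\im m|\gtrsim1$ on compact sets. Thus the last expression in
\eqref{eq:trace} extends $\pd$ holomorphically to all non-real $z,\wt z$, and
$(m-\wt m)(\psi-\pd)\simeq0$.

The factor $m-\wt m$ is removed by the mean value property. Subtract
\eqref{eq:m} at two points $z_1,z_2$, and use Cauchy--Schwarz with $\gamma<1$:
\begin{equation}\label{eq:sep}
 |m_1m_2|\,|z_1-z_2|
 =|m_1-m_2|\,\bigl|1-q\,m_1m_2\,\tau[C^2R_1R_2]\bigr|\le2|m_1-m_2| .
\end{equation}
So $m$ maps the circles of radii $r=\eta/4$ and $2r$ about $z$ to sets at
distance $\gtrsim r$ from each other. The point $\wt m$ is then at distance
$\gtrsim r$ from at least one of these sets. On the corresponding circle, which
is deterministic, we may divide by $m-\wt m$ and obtain $\psi\simeq\pd$.
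Averaging over the circle gives the same relation at its center. Writing out
\eqref{eq:trace}, we have proved the following.

\begin{theorem}\label{thm:main}
As $N\to\infty$, $\E|\psi(z,\wt z)-\pd(z,\wt z)|\to0$, uniformly in $t\in[0,1]$
and for $z,\wt z$ in compact subsets of $\mathbb C\setminus\mathbb R$, where
\begin{equation}\label{eq:main}
\boxed{\;
 \pd=\frac1{z\wt z}\left[1+\frac{m\wt m}{m-\wt m}
 \left(\frac{1-\wt z\wt m}{\wt qm}-\frac{1-zm}{q\wt m}\right)
 +\frac{t\sqrt{q\wt q}\,\frac{m\wt m}{(m-\wt m)^2}
   \bigl(\frac{1-zm}{q}-\frac{1-\wt z\wt m}{\wt q}\bigr)^2}
  {1+t\sqrt{q\wt q}\,\frac{m\wt m}{m-\wt m}
   \bigl(\frac{1-zm}{qm}-\frac{1-\wt z\wt m}{\wt q\wt m}\bigr)}\right]\;}
\end{equation}
and the value at $m=\wt m$ is defined by continuity.
\end{theorem}

This is the central result of Ref.~\cite{RTB}, Eq.~(28) there, with one sign
corrected. The last expression in \eqref{eq:trace} agrees with their Eq.~(25).
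The right sides of their Eqs.~(26) and (27) each lack a minus sign, so the last
denominator of \eqref{eq:main} is printed there as $1-\cdots$ instead of
$1+\cdots$.

Ref.~\cite{RTB} states no error bound, but its framework is designed for
spectral scales down to $1/N$. To cover these scales, call a component
$[E_-,E_+]$ of the support of $\nu$ \emph{regular} if, for every $c>0$, the
density of $\nu$ on $[E_-+c,E_+-c]$ is bounded below uniformly in $N$
\cite[Def.~2.7]{KY}. For such a component put
\[
 \mathbb D_c=\{z:\ E_-+c\le\re z\le E_+-c,\ \ N^{-1+c}\le|\im z|\le1/c\},
\]
and define $\wt{\mathbb D}_c$ from a regular component for $\wt\nu$. We write
$U\prec V$ if $\mathbb P(|U|>N^\delta V)\le N^{-L}$ for all fixed $\delta,L>0$
and all large $N$, uniformly in the parameters.

\begin{theorem}\label{thm:local}
Fix $c\in(0,1)$. Uniformly for $t\le1-c$, $z\in\mathbb D_c$ and
$\wt z\in\wt{\mathbb D}_c$,
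\[
 \psi(z,\wt z)-\pd(z,\wt z)\prec\bigl(N\min(\eta,\wt\eta)\bigr)^{-1/2}.
\]
\end{theorem}

The proof, given in the SM, reuses \eqref{eq:system} with the usual
one-resolvent local law in place of \eqref{eq:MP}. We do not claim that this
rate is optimal.

\section{Checks \& Conclusion}

For $t=0$ we have $\kappa=m$ and $\wt\kappa=\wt m$, and \eqref{eq:short} is the
formula of Ref.~\cite{BBP}. For $t=1$ we have $W=\wt W$, $\kappa=m\wt m\wt z$
and $\wt\kappa=m\wt mz$. Then $\pd=(g-\wt g)/(z-\wt z)$ with
$g=-(1+h)/z\simeq\tau[G]$. This matches the resolvent identity
$\psi=(\tau[G]-\tau[\wt G])/(z-\wt z)$ and confirms the sign in \eqref{eq:main}.
It also shows that $t=1$ is a one-resolvent problem on every scale.

The overlaps follow by taking imaginary parts. If $(\lambda_j,u_j)$ and
$(\wt\lambda_\ell,\wt u_\ell)$ are the eigenpairs of $W$ and $\wt W$, then for
$z,\wt z$ in the upper half-plane
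\[
 \frac1N\sum_{j,\ell}
 \frac{\eta\wt\eta\,\langle u_j,\wt u_\ell\rangle^2}
      {|\lambda_j-z|^2\,|\wt\lambda_\ell-\wt z|^2}
 =\frac12\re\bigl[\psi(z,\wt z^*)-\psi(z,\wt z)\bigr].
\]
The two theorems thus give the squared overlaps averaged over spectral windows
of widths $\eta$ and $\wt\eta$.

Finally, Theorem~\ref{thm:main} holds if the entries of $X,\wt X,B$ are
independent copies of $\xi/\sqrt N$, for any fixed real $\xi$ with mean zero and
variance one, as anticipated in Ref.~\cite{RTB}. Equation~\eqref{eq:MP} is known
in this generality \cite{Sil}, so only \eqref{eq:quad} needs checking. By
truncating and recentering, choose a bounded centered $\xi'$ with $\E\xi'^2\le1$
and $\E(\xi-\xi')^2\le\delta^2$. Let $x,x'$ be the corresponding columns. For
$\|A\|\le1$ we have $\E|x^\top Ax-x'^\top Ax'|\le2\delta$, while $x'^\top Ax'$
has variance $O_\delta(1/N)$ and mean within $2\delta$ of $\tau[A]$. Letting
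$N\to\infty$ and then $\delta\to0$ proves \eqref{eq:quad}.

\section*{Supplementary Material}

We prove Theorem~\ref{thm:local}. Step~1 shows that the main argument already
allows $\wt z$ to approach the real axis. Step~2 shows that the unshared
observations make $\psi$ close to a smooth function of $z$. Step~3 uses this
smoothness to bring $z$ down as well.

Put $\varepsilon=(N\min(\eta,\wt\eta))^{-1/2}\le N^{-c/2}$ and $b=zm$. By
symmetry assume $\im z>0$ and $n\ge\wt n$, so that $a:=T/n\ge1-t\ge c$. Since
$c$ is arbitrary, each estimate below also holds on $\mathbb D_{c/2}$. On these
domains,
\begin{equation}\label{eq:bounds}
 |z|,\ |m|,\ \|R\|\lesssim1,\qquad |z|,\ |\im m|,\ |\im b|,\ |D|\gtrsim1,
\end{equation}
and likewise with tildes. Indeed, $\im m=-\eta\int|z-\lambda|^{-2}d\nu$ and
$\im b=-\eta\int\lambda|z-\lambda|^{-2}d\nu$, and the density of $\nu$ is
bounded below near $\re z\ge c$. Equation~\eqref{eq:D} gives $|D|\ge1-t$ and
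$|h|\le q^{-1/2}$, which bounds $m=(1+qh)/z$. Finally, $\|R\|\le|m|/|\im m|$.

We use the one-resolvent local law of Knowles and Yin
\cite[Secs.~3.3 and 11.1]{KY}. It states that, on $\mathbb D_c$, the diagonal
entries of the resolvent of the Gram matrix $(q\,y_k^\top y_l)_{k,l\in J}$
differ from $-m$ by $\prec(N\eta)^{-1/2}$. (Their non-degeneracy condition on
$C$ holds because $q\,\tau[C]=\int\lambda\,d\nu\gtrsim1$.) These entries equal
$-b_k/z$. The law and its average over $k$ therefore read
\begin{equation}\label{eq:KY}
 b_k-b\prec\varepsilon\quad(k\in J),\qquad 1+z\,\tau[G]+h\prec\varepsilon,
\end{equation}
and likewise with tildes. In particular $\tau[\wt G]\prec1$. For real $\lambda$,
\[
 |\lambda-\wt z|^{-1}\le
 1+4\sum_{j\ge0:\ 2^j\wt\eta\le1}\im\,(\lambda-\re\wt z-i2^j\wt\eta)^{-1}.
\]
The sum has $O(\log N)$ terms, so also
\begin{equation}\label{eq:abs}
 \tau\bigl[|\wt G|\bigr]\prec1 .
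\end{equation}
We need two standard Gaussian facts as well. For $A$ independent of $y_k$, we
have $y_k^\top Ay_k-\tau[CA]\prec\|A\|_{\rm HS}/N$ \cite{RV}. For a suitable
constant $K$, the event $\|B\|>K$ has exponentially small probability.

\subsection*{Step 1. Keeping track of the errors}

We have $\|G\wt G\|_{\rm HS}^2\le\eta^{-2}N|\im\tau[\wt G]|/\wt\eta
\prec(N\varepsilon/\eta)^2$. The matrix $G\wt G-G_k\wt G_k$ has rank at most two
and norm at most $2/(\eta\wt\eta)\le2N\varepsilon^2/\eta$. Hence the second
relation in \eqref{eq:loo} holds with error $\prec\varepsilon/\eta$. Also
$\chi\prec1/\eta$ by \eqref{eq:abs}. With \eqref{eq:KY} in place of
\eqref{eq:b} and \eqref{eq:MP}, both equations \eqref{eq:system} hold with error
$\prec\varepsilon/\eta$. By \eqref{eq:bounds}, it follows that
$(m-\wt m)(\psi-\pd)\prec\varepsilon/\eta$.

Apply the argument following \eqref{eq:sep} with $r=c^2\eta/8$, so that both
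circles lie in $\mathbb D_{c/2}$. Dividing by $m-\wt m$ costs a factor
$O(1/\eta)$. Since $|\psi-\pd|\lesssim N^2$ deterministically, the resulting
bound holds in every fixed moment and passes to the average over the circle.
Thus
\begin{equation}\label{eq:step1}
 \psi-\pd\prec\varepsilon/\eta^2 .
\end{equation}

\subsection*{Step 2. Averaging over the unshared observations}

As in Ref.~\cite{PDK}, we condition on the shared data. Put
\[
 \Gamma=(W_B+abC-z)^{-1},\qquad W_B=q\,C^{1/2}BB^\top C^{1/2}.
\]
For a unit vector $e$, the number $\zeta=e^*(W_B+abC-z)e$ satisfies
\[
 |\zeta|\ge|\im\zeta|=\eta+a|\im b|\,e^*Ce,\qquad
 |z|\le|\zeta|+(q\|B\|^2+|b|)\,e^*Ce .
\]
By \eqref{eq:bounds}, $\Gamma$ therefore exists and obeys
\begin{equation}\label{eq:Gamma}
 \|\Gamma\|\le1/\eta,\qquad \|\Gamma\|\lesssim1+\|B\|^2 .
\end{equation}
We claim that
\begin{equation}\label{eq:iso}
 f:=v^\top(G-\Gamma)w\prec\varepsilon
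\end{equation}
uniformly over complex vectors $v,w$ of norm at most one that are functions of
$(B,\wt X)$. The proof is a self-consistent moment estimate of the kind used in
Refs.~\cite{KY,HKR}.

Fix an integer $p\ge1$, and let $\Theta\le2/\eta$ be the supremum of
$\|f\|_{L^{2p}}$ over such $v,w$. Set $x=C\Gamma v$. The identity
$G-\Gamma=\Gamma(abC+W_B-W)G$ gives
\[
 f=\frac1n\sum_{k\in J\setminus\wt J}
 \bigl[b\,x^\top Gw-N(y_k^\top\Gamma v)(y_k^\top Gw)\bigr].
\]
For these $k$, the vector $\Gamma v$ is independent of $y_k$. Gaussian
integration by parts thus replaces the factor $Ny_k^\top\Gamma v$ by the
derivative $\partial_k=x^\top\nabla_{y_k}$, for which
\[
 \partial_kG=-q\,G(xy_k^\top+y_kx^\top)G,\qquad
 \partial_k(y_k^\top Gw)=b_k\,x^\top Gw-q\,(y_k^\top Gx)(y_k^\top Gw).
\]
With $\phi=f^{p-1}\bar f^{\,p}$, we obtain
\begin{equation}\label{eq:ibp}
 \E|f|^{2p}=\frac1n\sum_{k\in J\setminus\wt J}\E\Bigl[(b-b_k)(x^\top Gw)\,\phi
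 +q\,(y_k^\top Gx)(y_k^\top Gw)\,\phi-(y_k^\top Gw)\,\partial_k\phi\Bigr].
\end{equation}
Let $U$ be the maximum of $|e^\top Ge'|$ over
$e,e'\in\{v,w,x,\bar v,\bar w,\bar x\}$. For $e$ in this set,
\[
 q\sum_{k\in J}|y_k^\top Ge|^2=e^*G^*WGe
 =\frac{\im(z\,e^*Ge)}{\eta}\lesssim\frac U\eta .
\]
Moreover, $|\partial_k\phi|\lesssim U(|y_k^\top Gv|+|y_k^\top Gw|)\,|f|^{2p-2}$.
Cauchy--Schwarz in $k$ turns \eqref{eq:ibp} into
\[
 \E|f|^{2p}\lesssim\E\Bigl[\bigl(\max_{k\in J}|b_k-b|+\varepsilon^2\bigr)
 U|f|^{2p-1}+\varepsilon^2U^2|f|^{2p-2}\Bigr].
\]

Put $\theta=N^\delta\varepsilon$ with $0<\delta<c/2$. Let $\Omega$ be the event
that $\|B\|\le K$ and $\max_{k\in J}|b_k-b|\le\theta$. The integrand is bounded
by a fixed power of $N$, so the complement of $\Omega$ contributes
$O(\theta^{2p})$. When $\|B\|\le K$, both $\Gamma$ and $x$ are bounded functions
of $(B,\wt X)$. Hence $\|U1_\Omega\|_{L^{2p}}\lesssim1+\Theta$. H\"older's
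inequality and the supremum over $v,w$ give
\[
 \Theta^{2p}\lesssim\theta(1+\Theta)\,\Theta^{2p-1}
 +\theta^2(1+\Theta)^2\,\Theta^{2p-2}+\theta^{2p}.
\]
Thus $\Theta\lesssim\theta(1+\Theta)$, and so $\Theta\lesssim\theta$ because
$\theta\to0$. As $p$ and $\delta$ are arbitrary, Markov's inequality proves
\eqref{eq:iso}.

The eigenvectors of $\wt W$ can be chosen as functions of $(B,\wt X)$. Therefore
\eqref{eq:iso}, a union bound and \eqref{eq:abs} yield
\begin{equation}\label{eq:step2}
 \psi-\tau[\Gamma\wt G]=\frac1N\sum_\ell
 \frac{\wt u_\ell^\top(G-\Gamma)\wt u_\ell}{\wt\lambda_\ell-\wt z}
 \prec\varepsilon .
\end{equation}

\subsection*{Step 3. Extrapolating towards the real axis}

With $\omega=mCR$, differentiating \eqref{eq:m} gives
$m'=-m^2/(1-q\,\tau[\omega^2])$. Since $\tau[\omega]=h=(b-1)/q$,
\[
 \re\bigl(1-q\,\tau[\omega^2]\bigr)=1-\gamma+2q\,\tau[(\im\omega)^2]
 \ge2q\,(\im h)^2\gtrsim1 .
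\]
By induction, using $R'=m'CR^2$ and \eqref{eq:bounds}, every derivative of $m$
and $R$ is bounded. By \eqref{eq:trace}, so is every $z$-derivative of $\pd$.
Since $\Gamma'=\Gamma(1-ab'C)\Gamma$, Eq.~\eqref{eq:Gamma} gives the same
conclusion for $\Gamma$ when $\|B\|\le K$. In view of \eqref{eq:abs}, the
function
\[
 F(z)=\tau[\Gamma(z)\wt G]-\pd(z,\wt z)
\]
therefore satisfies $\sup_{\mathbb D_{c/2}}|F^{(L)}|\prec1$ for every fixed $L$.

Fix $\delta>0$, put $\sigma=N^{-\delta}$, and choose an integer $L\ge1/\delta$.
The $L$-th finite difference of $F$ obeys
\[
 \Bigl|\sum_{j=0}^L(-1)^j\binom Lj F(z+ij\sigma)\Bigr|
 \le\sigma^L\sup_{\mathbb D_{c/2}}|F^{(L)}|\prec N^{-1}\lesssim\varepsilon .
\]
By \eqref{eq:step1} and \eqref{eq:step2}, each term with $j\ge1$ is
$\prec\varepsilon/\sigma^2$. Hence $F(z)\prec N^{2\delta}\varepsilon$ for every
$\delta>0$, that is, $F(z)\prec\varepsilon$. Combining this with
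\eqref{eq:step2} proves Theorem~\ref{thm:local}. \qed

\end{document}
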